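\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\strategy}[1]{\begin{center}\fbox{\parbox{0.93\textwidth}{#1}}\end{center}}

\begin{document}
\title[Accelerating RDR by sampling alone]{Accelerating the randomized Douglas--Rachford method by sampling alone: Universal and optimal probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The randomized Douglas--Rachford (RDR) method solves a consistent linear system by reflecting the iterate through a random tuple of hyperplanes and averaging. The known sampling strategies have a convergence factor $1-\Theta(\kappa^{-2})$ in the worst case, where $\kappa=\|A\|_F\|A^\dagger\|_2$. We ask how much can be gained by changing only the law of the tuple, which may depend on neither the iterate nor the right-hand side. The gain turns out to be quadratic. For each $m$ we give one explicit law, with at most two reflections per iteration on average, whose factor is at most $1-\kappa^{-1-o(1)}$ as $\kappa\to\infty$, simultaneously for all matrices with $m$ rows. A second explicit law, adapted to a matrix of rank $d$, reduces the mean-square error by a quarter with at most $0.4\,d\kappa$ reflections on average. For the best law on tuples of length at most $r$, we show that the gap grows like $r^2$, and we bound it from below in terms of the singular values. This bound is attained up to constants. For an $n\times n$ Gaussian matrix it gives the optimal order $n^2$ of reflections, against $n^3$ for independent sampling. Finally, on some matrices every law is slower than accelerated Kaczmarz by a factor of order at least $\sqrt{\ln m}$.
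\end{abstract}

\maketitle

\section{Introduction}

Row-action methods solve a linear system $Ax=b$, $A\in\R^{m\times n}$, by visiting one equation at a time. Their speed is governed by the scaled condition number $\kappa=\|A\|_F\|A^\dagger\|_2$. The randomized Kaczmarz (RK) method \cite{SV} halves the error with $O(\kappa^2)$ projections, and its best row probabilities solve a semidefinite program \cite{DSP}. For rows of equal norm, Nesterov momentum lowers the count to $O(\sqrt m\,\kappa)$ \cite{LW}. Without momentum, a square-root speed-up by tuned relaxation is known under structural assumptions, such as consistent ordering \cite{Young} or a splitting into two orthonormal blocks \cite{PY}.

Reflections can be used in place of projections. Steinerberger \cite{St} averaged independently reflected points, recovered the count $O(\kappa^2)$, and asked whether a better order of the reflections would help. Han, Su and Xie \cite{HSX} studied the randomized Douglas--Rachford (RDR) method, which averages the iterate with its image under $r$ independent reflections. They noted that their bound per reflection is never better than that of RK. With heavy-ball momentum they obtained an accelerated rate for the norm of the mean error, but not for the mean-square error.

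Guo, Xiang, Han and Xie \cite{GXHX} made the two indices of an RDR step dependent. Their Strategy~I samples the pair without replacement, and their Strategy~II uses volume sampling. Both laws are fixed before the iteration starts and serve all right-hand sides. This raises the question of how far the idea can be taken: \emph{how fast can RDR become if only the law of its tuple of indices is changed?}

For pairs, the gap is at most four times that of optimally sampled RK (Proposition~\ref{prop:limit}). In this paper, we show that longer tuples remove the square from $\kappa^2$, in mean square and for every matrix. Write $d=\operatorname{rank}(A)$.
\begin{itemize}
\item A law that depends only on $m$ and has mean length at most $2$ achieves the gap $c_m\kappa^{-1}(1+\ln\kappa)^{2-2d}$ (Theorem~\ref{thm:univ}). It uses no preprocessing, residuals or spectral estimates.
\item A law that depends on $A$ achieves the gap $1/4$ with mean length at most $d\kappa/\sqrt{2\pi}$ (Theorem~\ref{thm:bouncy}).
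\item The best law on tuples of length at most $r$ has gap at least $c\min\{1,r^2/\N^2\}$, where $\N=\sqrt d\,\|A\|_F\sum_jj^{-1/2}\sigma_j(A^\dagger)$ (Theorem~\ref{thm:main}). This is sharp for square Gaussian matrices and for an explicit family with arbitrarily large $\kappa$ (Theorem~\ref{thm:sharp}). If few singular values are small, then $\N=O(\sqrt d\,\kappa)$. However, $\N$ cannot be replaced by $\sqrt d\,\kappa$ for all matrices (Theorem~\ref{thm:girth}).
\end{itemize}
These results count reflections, and we do not claim a faster practical solver; see Remark~\ref{rem:cost}.

Several ideas come from other fields. Repeating a product of reflections a random number of times is the mechanism of Grover search with an unknown angle \cite{BBHT}, and Proposition~\ref{prop:limit} is a hybrid argument in the style of \cite{BBBV}. Our second law is generated by the bouncy particle sampler \cite{PdW,BVD}. That process is a non-reversible lift, and square-root speed-ups by lifting are studied in \cite{CLP,EL}. We use none of its mixing properties. As in herding \cite{We}, we only need that a bounded integral has a small time average. The use of entropy to bound the length of a word is modelled on \cite{Va}. A qualitative relative of Theorem~\ref{thm:main} is the result of Breuillard and Fujiwara \cite[Proposition 1.10]{BF} that a finite set of Euclidean isometries without a common fixed point has linearly growing joint displacement.

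Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:strat} introduces and analyzes the two explicit strategies, Section~\ref{sec:opt} treats optimal strategies and lower bounds, and Section~\ref{sec:end} lists open questions. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
The matrix $A$ has nonzero rows $a_i^\top$, $i\in[m]:=\{1,\dots,m\}$, and rank $d\ge2$. We put $u_i=a_i/\|a_i\|$ and $\X=\operatorname{Range}(A^\top)$. Singular values $\sigma_j(\cdot)$ are listed in decreasing order, and $\smin=\sigma_d(A)$, so that $\kappa=\kappa(A)=\|A\|_F/\smin$. The Euclidean, spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For matrices, $\langle Q,V\rangle=\tr(Q^\top V)$. We write $t^+=\max\{t,0\}$. For a unit vector $v$ let $T[v]=I-2vv^\top$, and let $T_i=T[u_i]$.

A \emph{word} is a finite, possibly empty, tuple $w=(i_1,\dots,i_\ell)$ of indices. Its length is $|w|=\ell$, and $T_w=T_{i_\ell}\cdots T_{i_1}$. Concatenation is written $ww'$ and reversal $\bar w$. Thus $T_{ww'}=T_{w'}T_w$ and $T_{\bar w}=T_w^\top=T_w^{-1}$. Since $I-T_{ww'}=(I-T_{w'})+T_{w'}(I-T_w)$, every vector or matrix $Y$ satisfies
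\begin{equation}\label{eq:sub}
\|(I-T_{ww'})Y\|\le\|(I-T_w)Y\|+\|(I-T_{w'})Y\|
\end{equation}
in each of the four norms.

\subsection{The randomized Douglas--Rachford method}
Assume that $Ax=b$ is consistent. Let $\mathcal R_i$ be the reflection through the hyperplane $\langle a_i,x\rangle=b_i$, and let $\mathcal R_w=\mathcal R_{i_\ell}\circ\cdots\circ\mathcal R_{i_1}$. Given a law $\mu$ on words and $\alpha\in(0,1)$, RDR draws independent words $w_k\sim\mu$ and sets
\begin{equation}\label{eq:rdr}
x^{k+1}=(1-\alpha)x^k+\alpha\mathcal R_{w_k}(x^k).
\end{equation}
Let $x_*=A^\dagger b+(I-A^\dagger A)x^0$. The error $e^k=x^k-x_*$ stays in $\X$ and obeys $e^{k+1}=(1-\alpha)e^k+\alpha T_{w_k}e^k$. Since $T_{w_k}$ is orthogonal,
\[
\|e^{k+1}\|^2=\|e^k\|^2-\alpha(1-\alpha)\|e^k-T_{w_k}e^k\|^2 .
\]

\begin{definition}
The \emph{gap} of $\mu$ is
\[
\gamma(\mu)=\min_{e\in\X,\ \|e\|=1}\tfrac14\E\|e-T_we\|^2
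=\min_{e\in\X,\ \|e\|=1}\tfrac12\big(1-\E\langle e,T_we\rangle\big).
\]
The largest gap of a law on words of length at most $r$ is denoted by $\gamma_r$.
\end{definition}

The gap determines the exact worst-case factor of one step, and
\begin{equation}\label{eq:rate}
\E\|x^k-x_*\|^2\le\big(1-4\alpha(1-\alpha)\gamma(\mu)\big)^k\|x^0-x_*\|^2 .
\end{equation}
For $r$ independent indices with probabilities $\|a_i\|^2/\|A\|_F^2$, the gap is $\frac12(1-(1-2\kappa^{-2})^r)\le r/\kappa^2$; see \cite[Theorem 3.1 and Remark 3.2]{HSX}. Words of length one with $\alpha=\frac12$ give RK. As in \cite{DSP},
\begin{equation}\label{eq:g1}
\gamma_1=\sup\{\kappa(\Lambda A)^{-2}:\ \Lambda\text{ positive diagonal}\},
\end{equation}
because the squared row norms of $\Lambda A$ can be made proportional to any positive probability vector.

\begin{prop}\label{prop:limit}
Every law satisfies $\gamma(\mu)\le\gamma_1\,\E|w|^2$. In particular, $\gamma_r\le r^2\gamma_1$.
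\end{prop}

A useful example consists of two unit rows in the plane at an angle $\theta\le\pi/2$. Here $\kappa=1/\sin(\theta/2)$. Every RDR step with a pair multiplies the norm of the error by at least $\cos\theta$, and so does every Kaczmarz projection after the first. Neither method can avoid $\kappa^2$, however its indices are chosen. In contrast, $(T_2T_1)^J$ is a rotation by $2J\theta$, so a word of length $O(\kappa)$ has a constant gap.

\subsection{The bouncy particle sampler}\label{sec:bps}
We use the factorized sampler of \cite{PdW,BVD} with a matrix-valued position $Q$ and velocity $V$. Both have $p$ columns, which lie in $\X$. Put
\[
g_i(Q,V)=\langle Q^\top a_i,V^\top a_i\rangle .
\]
The position moves according to $\dot Q_t=V_t$. The velocity is piecewise constant and jumps from $V$ to $T_iV$ at rate $g_i(Q_t,V)^+$, for each $i\in[m]$. Since $\|V_t\|_F$ is constant, the rates are bounded on bounded time intervals once the initial state is given. So there is no explosion. Let $w(t)$ be the word formed by the indices of the jumps up to time $t$. Then
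\begin{equation}\label{eq:int}
V_t=T_{w(t)}V_0,\qquad \int_0^LT_{w(t)}V_0\,dt=Q_L-Q_0 .
\end{equation}

\section{RDR with accelerated sampling strategies}\label{sec:strat}

We continue the numbering of strategies begun in \cite{GXHX}.

\textbf{Nested repetition.} By Proposition~\ref{prop:limit}, a fixed law can outperform optimally sampled RK by an unbounded factor in the gap only if its length has infinite variance. We therefore use a heavy-tailed number $J$ of repetitions:
\begin{equation}\label{eq:J}
\mathbb P(J=2^l)=\frac{1}{6m^2\,2^l(l+1)^2}\quad(l\ge0),\qquad J=0\text{ otherwise}.
\end{equation}

\strategy{\textbf{Strategy III.} Start from the one-letter words $p_j=(j)$, $j\in[m]$. For $k=1,\dots,m-1$, perform the following stage with fresh randomness.
\begin{enumerate}
\item Draw $J_k$ from \eqref{eq:J}.
\item If $J_k>0$, then for each $j>k$ put $q=p_1\cdots p_kp_j$, draw $i\in[k]$ uniformly, and replace $p_j$ by $\bar q^{\,J_k}p_i\,q^{J_k}$.
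\item Draw $j\in\{k+1,\dots,m\}$ uniformly and exchange $p_{k+1}$ with $p_j$.
\end{enumerate}
Return $p_j$ for a uniformly random $j\in[m]$.}

Each $T_{p_j}$ is a reflection. For suitable outcomes, stage $k$ turns the remaining normal vectors away from the span of the first $k$. The procedure then acts as a rough Gram--Schmidt process, although it never reads the matrix.

\textbf{Bouncy sampling.} The position of the bouncy particle is confined, so by \eqref{eq:int} the time average of $T_{w(t)}$ is small. This suggests stopping at a uniformly random time.

\strategy{\textbf{Strategy IV.} Let the columns of $V_0$ be an orthonormal basis of $\X$. Let $Q_0=A^\dagger\Xi$, where $\Xi\in\R^{m\times d}$ has independent standard normal entries. Run the process of Section~\ref{sec:bps} and return $w(t_*)$, where $t_*$ is independent and uniform on $[0,2\sqrt d/\smin]$.}

With either strategy, each iteration of \eqref{eq:rdr} uses a fresh word, and nothing else in the method is changed.

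\subsection{Convergence analysis}

\begin{theorem}\label{thm:univ}
For each $m\ge2$ there is $c_m>0$ with the following property. The law $\mu$ of Strategy III satisfies $\E|w|\le2$, and for every matrix $A$ with $m$ rows,
\[
\gamma(\mu)\ge\frac{c_m}{\kappa\,(1+\ln\kappa)^{2d-2}} .
\]
\end{theorem}

\begin{theorem}\label{thm:bouncy}
The law $\mu$ of Strategy IV satisfies $\E|w|\le d\kappa/\sqrt{2\pi}$ and $\gamma(\mu)\ge1/4$. Hence, for $\alpha=\frac12$, every consistent right-hand side and every $x^0$,
\[
\E\|x^k-x_*\|^2\le(3/4)^k\|x^0-x_*\|^2 .
\]
\end{theorem}

Let us compare these bounds with the earlier ones. Rescaling the rows does not change any gap, so by \eqref{eq:g1} we may replace $\kappa$ by $\gamma_1^{-1/2}$ in Theorem~\ref{thm:univ}. For fixed $m$, Strategy III thus has gap at least of order $\sqrt{\gamma_1}$, up to logarithms. Every law on pairs, including Strategies I and II, has gap at most $4\gamma_1$, and uses at least as many reflections per iteration on average. Theorem~\ref{thm:bouncy} improves on the count $\kappa^2$ as soon as $\kappa$ exceeds a constant multiple of $d$.

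\begin{remark}
A universal law of finite mean length must lose a logarithm. For two unit rows, the last right singular vector $e$ has $|\langle u_i,e\rangle|=1/\kappa$. By \eqref{eq:sub}, $\gamma(\mu)\le\E\min\{1,|w|^2/\kappa^2\}$. Hence the sum of $\kappa\gamma(\mu)$ over $\kappa=2,4,8,\dots$ is at most $4\E|w|$. This excludes a bound $\gamma(\mu)\ge c/(\kappa\ln\kappa)$.
\end{remark}

\begin{remark}\label{rem:cost}
Our constant $c_m$ is doubly exponentially small, so Theorem~\ref{thm:univ} is a statement about $\kappa\to\infty$. Theorem~\ref{thm:bouncy} has a small explicit constant, but generating its words costs more than solving the system directly.
\end{remark}

\section{Optimal sampling strategies}\label{sec:opt}

Strategy IV treats all $d$ directions as if they were equally hard. A better law takes into account how many singular values are small. Define
\[
\N=\N(A)=\sqrt d\,\|A\|_F\sum_{j=1}^d\frac{\sigma_j(A^\dagger)}{\sqrt j}.
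\]
From $\sum_{j\le d}j^{-1/2}\le2\sqrt d$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:N}
\sqrt d\,\kappa\le\N\le\min\Big\{2d\kappa,\ \sqrt{d(1+\ln d)}\,\|A\|_F\|A^\dagger\|_F\Big\}.
\end{equation}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for every matrix $A$ and every integer $r\ge1$,
\[
\gamma_r\ge c\min\{1,r^2/\N^2\}.
\]
\end{theorem}

By \eqref{eq:rate}, one law therefore reaches relative mean-square error $\varepsilon\le\frac12$ with $O(\N\ln(1/\varepsilon))$ reflections, for all $b$ and $x^0$. Suppose that $\sigma_j(A^\dagger)=O(j^{-\beta}\|A^\dagger\|_2)$ for some $\beta>\frac12$. Then $\N=O(\sqrt d\,\kappa)$, which is the count of accelerated Kaczmarz with the rank in place of the number of rows.

Applying Theorem~\ref{thm:main} to all matrices $\Lambda A$ and using \eqref{eq:g1}, \eqref{eq:N} and Proposition~\ref{prop:limit}, we determine the optimal gap of every matrix up to a factor that depends only on its rank.

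\begin{corollary}
With an absolute constant $c>0$, for every $A$ and every $r\ge1$,
\[
c\min\{1,r^2\gamma_1/d^2\}\le\gamma_r\le\min\{1,r^2\gamma_1\}.
\]
\end{corollary}

\subsection{Lower bounds on the number of reflections}

\begin{theorem}\label{thm:sharp}
Consider the following two cases.
\begin{enumerate}
\item[(i)] $A=I-(1-\varepsilon)\mathbf 1\mathbf 1^\top/n\in\R^{n\times n}$, where $n$ is even, $\mathbf 1$ is the all-ones vector and $0<\varepsilon\le n^{-1/2}$.
\item[(ii)] $A\in\R^{n\times n}$ has independent standard normal entries.
\end{enumerate}
In both cases $\gamma_r\le C\min\{1,r^2/\N^2\}$ for all $r\ge n$. Moreover, there is an $x^0$ from which \eqref{eq:rdr} needs at least $\N/C-n$ reflections to halve the error, even if the words are chosen adaptively.

In case (i), $C$ is absolute. In case (ii), for each $\delta>0$ and all large $n$, the assertions hold with probability at least $1-\delta$ and $C=C(\delta)$. On the same event, $\N/n^2$ and $\kappa^2/n^3$ lie in $[1/C,C]$.
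\end{theorem}

On these matrices, looking at the iterate does not reduce the order of the number of reflections needed to halve the error. The next result shows that, when many singular values are small, fixed laws cannot fully match momentum.

\begin{theorem}\label{thm:girth}
There is an absolute constant $C$ such that, for infinitely many $m$ and all sufficiently large $\kappa$ (depending on $m$), some matrix with $m$ linearly independent rows of equal norm and scaled condition number $\kappa$ satisfies
\[
\gamma(\mu)\le C\,\frac{\E|w|+m\ln m}{\sqrt{m\ln m}\;\kappa}\qquad\text{for every law }\mu .
\]
\end{theorem}

This bound extends to several iterations. Indeed, $\E e^k=\E[T_w]e^0$, where $w$ is obtained by keeping each of $w_0,\dots,w_{k-1}$ independently with probability $\alpha$ and concatenating. If $\E\|e^k\|^2\le\frac14\|e^0\|^2$ for all $e^0$, then the law of $w$ has gap at least $\frac14$. For large $\kappa$, the expected number of reflections must therefore be $\Omega(\sqrt{m\ln m}\,\kappa)$, whereas accelerated Kaczmarz \cite{LW} needs $O(\sqrt m\,\kappa)$ row actions.

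\section{Concluding remarks}\label{sec:end}

Dependence between the indices of an RDR step yields a quadratic speed-up, provided that long words are allowed. For a fixed number of rows this requires no information about the system, at the price of logarithmic factors. With knowledge of $A$, the dependence on the dimension becomes polynomial, and our bound is optimal on the matrices of Theorem~\ref{thm:sharp}.

Two questions remain open. First, in terms of $d$ and large $\kappa$ alone, the worst-case length needed for a constant gap lies between the orders $\sqrt{d\ln d}\,\kappa$ and $d\kappa$, and we have not closed this interval. Second, we do not know whether a universal law of bounded mean length can have gap $\kappa^{-\beta}/\operatorname{poly}(m)$ for some $\beta<2$. A positive answer with a cheap sampler could be of practical use.

\section{Appendix. Proof of the main results}

Every $T_i$ preserves $\X$. Except in the proof of Theorem~\ref{thm:girth}, we identify $\X$ with $\R^d$, so that $A$ has full column rank.

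\subsection{Omitted proof in Section \ref{sec:pre}}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
We may assume $0<\E|w|^2<\infty$. By \eqref{eq:sub} and the Cauchy--Schwarz inequality,
\[
\tfrac14\|e-T_we\|^2\le\Big(\sum_{t=1}^{|w|}|\langle u_{i_t},e\rangle|\Big)^2\le|w|\sum_{t=1}^{|w|}\langle u_{i_t},e\rangle^2 .
\]
The numbers $\omega_i=\E[\,|w|\cdot\#\{t:i_t=i\}]/\E|w|^2$ form a probability vector. The right-hand side has expectation $\E|w|^2\sum_i\omega_i\langle u_i,e\rangle^2$, and the last sum is at most $\gamma_1$ for some unit vector $e$.
\end{proof}

\subsection{Omitted proofs in Section \ref{sec:strat}}

The first lemma shows that $J$ repetitions multiply a small distance by a factor of order $J$.

\begin{lemma}\label{lem:amp}
Let $v_1,\dots,v_k$ be unit vectors with span $F$ and Gram matrix $\succeq\delta^2I$, $\delta>0$. Let $v=f+\eta z$ be a unit vector, where $f\in F$, $z\perp F$, $\|z\|=1$ and $\eta>0$. Put $W=T[v]T[v_k]\cdots T[v_1]$. For each integer $J$ with $1\le J\le1/(2\eta)$, there is $i\in[k]$ such that
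\[
|\langle W^Jv_i,z\rangle|\ge\frac{\delta^3}{4k^{3/2}}\,J\eta .
\]
\end{lemma}

\begin{proof}
The assumption gives $\|\sum_i\xi_iv_i\|\ge\delta\|\xi\|$ for $\xi\in\R^k$, and $\sum_i\langle v_i,y\rangle^2\ge\delta^2\|y\|^2$ for $y\in F$. Let $W_0=T[v_k]\cdots T[v_1]$. For $y\in F$ put $\xi_i=\langle v_i,T[v_{i-1}]\cdots T[v_1]y\rangle$. Then
\[
y-W_0y=2\sum_i\xi_iv_i,\qquad
|\langle v_i,y\rangle|=\Big|\xi_i+2\sum_{l<i}\xi_l\langle v_i,v_l\rangle\Big|\le2\sqrt k\,\|\xi\| .
\]
Hence $\delta\|y\|\le2k\|\xi\|\le k\|y-W_0y\|/\delta$. So $I-W_0$ is invertible on $F$, and we can fix $y\in F$ with $y-W_0y=f$ and $\|y\|\le k/\delta^2$.

Since $W_0$ is orthogonal, $2\langle v,y\rangle=2\langle y-W_0y,y\rangle=\|f\|^2=1-\eta^2$. Therefore
\[
\|W^{-1}y-y\|=\|T[v]y-W_0y\|=\|f-(1-\eta^2)v\|=\eta\sqrt{1-\eta^2}\le\eta ,
\]
and $\|W^{-t}y-y\|\le t\eta$ for all integers $t\ge0$. As $W_0z=z$, we have $z-Wz=2\eta v$. It follows that
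\[
\langle z-W^Jz,y\rangle=2\eta\sum_{t=0}^{J-1}\langle v,W^{-t}y\rangle
\ge J\eta\big(1-\eta^2-(J-1)\eta\big)\ge\frac{J\eta}2 .
\]
The unit vector $z'=W^{-J}z$ lies in $F\oplus\R z$, and $\|z'-z\|=\|z-W^Jz\|$. Thus
\[
\frac{\delta^2J\eta}{2k}\le\|z'-z\|\le2J\eta\le1 .
\]
The angle between $z$ and $z'$ is at most $\pi/3$, so the projection of $z'$ onto $F$ has norm at least $\|z'-z\|/2$. Consequently, $|\langle v_i,z'\rangle|\ge\delta\|z'-z\|/(2\sqrt k)$ for some $i$. This is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Stage $k$ multiplies $\max_j|p_j|$ by at most $1+2mJ_k$. The $J_k$ are independent with mean $\pi^2/(36m^2)$. Hence $\E|w|\le e^{\pi^2/18}<2$.

At all times $T_{p_j}=T[v_j]$ for unit vectors $v_j$. Initially $v_j=u_j$. Step (2) replaces $v_j$ by $W^{J_k}v_i$, where $W=T[v_j]T[v_k]\cdots T[v_1]$. Put $\hat J_k=\max\{1,J_k\}$ and $\Pi_k=\prod_{l<k}\hat J_l$. We construct outcomes of the first $d-1$ stages such that, for each $k\le d$, the following hold after $k-1$ stages:
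\begin{enumerate}
\item[(a)] the Gram matrix of $v_1,\dots,v_k$ is $\succeq\delta_k^2I$;
\item[(b)] $\sum_{j>k}\langle v_j,z\rangle^2\ge(\beta_k\Pi_k/\kappa)^2\|z\|^2$ for all $z\perp F_k:=\operatorname{span}(v_1,\dots,v_k)$.
\end{enumerate}
Here $\delta_k,\beta_k\in(0,1]$ depend only on $k$. For $k=1$ we take $\delta_1=\beta_1=1$, since $\sum_j\langle u_j,z\rangle^2\ge\|Az\|^2/\|A\|_F^2$.

Suppose that (a) and (b) hold for some $k<d$. Let $\eta=\max_{j>k}\operatorname{dist}(v_j,F_k)$ and $\chi_k=\delta_k^3/(4k^{3/2})$. By (b),
\begin{equation}\label{eq:eta}
\eta\ge\frac{\beta_k\Pi_k}{\sqrt m\,\kappa}>0 .
\end{equation}
If $\eta>\frac12$, choose $J_k=0$. Otherwise, let $J_k$ be the power of two with $\frac14<J_k\eta\le\frac12$. For each $j>k$ with $v_j\notin F_k$, choose the index $i$ given by Lemma~\ref{lem:amp}. For $v_j\in F_k$, choose any $i$.

The new $v_j$ lies in the span of $F_k$ and the old $v_j$. In both cases, therefore, the component of each $v_j$ orthogonal to $F_k$ is multiplied by a scalar of modulus at least $\chi_k\hat J_k$. In particular, some new $v_j$ has distance at least $\chi_k/4$ from $F_k$. In step (3), move it to position $k+1$.

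The Gram matrix of $v_1,\dots,v_{k+1}$ now has determinant at least $\delta_k^{2k}\chi_k^2/16$ and eigenvalues at most $k+1$. This gives (a) for $k+1$. Property (b) follows with $\beta_{k+1}=\chi_k\beta_k$, because the term $j=k+1$ vanishes for $z\perp F_{k+1}$. The construction is complete.

In both cases $\hat J_k\le1/\eta$. Hence \eqref{eq:eta} with $k=d-1$ yields $\Pi_d\le\sqrt m\,\kappa/\beta_{d-1}$. The chosen value of $J_k$ has probability at least $[6m^2\hat J_k(1+\log_2\hat J_k)^2]^{-1}$, and the other choices of a stage have probability at least $m^{-m}$. The constructed outcomes thus have probability at least
\[
\frac{(6m^{m+2})^{1-d}}{\Pi_d\,(1+\log_2\Pi_d)^{2d-2}}\ge\frac{c_m'}{\kappa(1+\ln\kappa)^{2d-2}},
\]
where $c'_m>0$ depends only on $m$, since $d\le m$. Later stages do not change $p_1,\dots,p_d$. Conditionally on these outcomes, every unit vector $e$ satisfies
\[
\tfrac14\E\|e-T_we\|^2\ge\frac1m\sum_{j\le d}\langle v_j,e\rangle^2\ge\frac{\delta_d^2}m .
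\]
All other outcomes contribute nonnegatively, and the theorem follows.
\end{proof}

The next lemma is the usual invariance property of the bouncy particle sampler \cite{PdW,BVD}. We include a proof for the version used here. Put $U(Q)=\frac12\|AQ\|_F^2$.

\begin{lemma}\label{lem:inv}
Let $\lambda$ be a probability measure on $\R^{d\times p}$ that is invariant under left multiplication by orthogonal matrices. Then the probability measure $\pi\propto e^{-U(Q)}dQ\,\lambda(dV)$ is stationary for the process of Section~\ref{sec:bps}.
\end{lemma}

\begin{proof}
Start from $\pi$, and consider paths on $[0,L]$ with jumps $i_1,\dots,i_\ell$ at times $t_1<\dots<t_\ell$. Up to the normalizing constant of $\pi$, their density with respect to $dQ_0\,\lambda(dV_0)\,dt_1\cdots dt_\ell$ is
\[
\exp\Big(-U(Q_0)-\int_0^L\sum_ig_i^+\,dt\Big)\prod_{k=1}^\ell g_{i_k}(Q_{t_k},V_{t_k-})^+ .
\]
Since $g_i^+=(g_i+|g_i|)/2$ and $\sum_ig_i=\frac{d}{dt}U(Q_t)$, the exponent equals
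\[
-\frac12\Big(U(Q_0)+U(Q_L)+\int_0^L\sum_i|g_i|\,dt\Big).
\]
This is unchanged when the path is replaced by $(Q_{L-t},-V_{L-t})$. The product is also unchanged, because $g_i(Q,-T_iV)=g_i(Q,V)$.

For fixed indices and times, the map $(Q_0,V_0)\mapsto(Q_L,-V_L)$ is a composition of shears $(Q,V)\mapsto(Q+tV,V)$ and left orthogonal multiplications of $V$. So the reversal preserves the reference measure as well. Summing over all words, we see that $(Q_L,-V_L)$ has law $\pi$. Since $\lambda$ is symmetric, so does $(Q_L,V_L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bouncy}]
For an orthogonal matrix $O$ we have $g_i(QO,VO)=g_i(Q,V)$. Replacing $(Q_0,V_0)$ by $(Q_0O,V_0O)$, with $O$ independent and Haar distributed, therefore does not change the law of the word. After this replacement, $V_0$ is Haar distributed and independent of $Q_0$, and the columns of $Q_0$ are independent $N(0,(A^\top A)^{-1})$. By Lemma~\ref{lem:inv}, the process is stationary.

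Let $L=2\sqrt d/\smin$ and $\|e\|=1$. From \eqref{eq:int} and $\E[Q_0V_0^\top]=0$,
\[
\E\langle e,T_we\rangle=\frac1L\E\langle Q_L^\top e,V_0^\top e\rangle
\le\frac1L\big(\E\|Q_L^\top e\|^2\big)^{1/2}\le\frac{\sqrt d}{L\smin}=\frac12 .
\]
Hence $\gamma(\mu)\ge\frac14$.

Let $\ell_i=a_i^\top(A^\top A)^{-1}a_i$, so that $\sum_i\ell_i=d$. In stationarity, given $V$, the variable $g_i$ is centered normal with variance $\ell_i\|a_i\|^2$. As $\E t_*=L/2$,
\[
\E|w|=\frac L2\sum_i\frac{\sqrt{\ell_i}\,\|a_i\|}{\sqrt{2\pi}}
\le\frac{\sqrt d}{\smin}\cdot\frac{\sqrt d\,\|A\|_F}{\sqrt{2\pi}} .\qedhere
\]
\end{proof}

\subsection{Omitted proofs in Section \ref{sec:opt}}

Write $\tau_j=\sigma_j(A^\dagger)$. We first move one prescribed subspace, by starting the particle out of equilibrium.

\begin{lemma}\label{lem:sub}
Let $P$ be an orthogonal projector of rank $s\ge1$ on $\R^d$, and let $h=\frac1s\sum_{j\le s}\tau_j$. There is a random word with
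\[
\E\tr\big(P(I-T_w)\big)\ge s/4,\qquad \E|w|\le66\sqrt{ds}\,h\|A\|_F .
\]
\end{lemma}

\begin{proof}
Let $p=\lceil s/2\rceil$. By counting dimensions, there is $M\in\R^{d\times p}$ with orthonormal columns that lie in $\operatorname{Range}(P)$ and are orthogonal to the last $\lfloor s/2\rfloor$ right singular vectors of $A$. Then
\begin{equation}\label{eq:M}
\|(A^\dagger)^\top M\|_F\le\sqrt p\,\tau_{\lfloor s/2\rfloor+1}\le2h\sqrt p .
\end{equation}
Start the process at $V_0=4\sqrt d\,M+G$, where $G$ has independent standard normal entries. Let $Q_0$ be independent of $G$, with independent columns of law $N(0,(A^\top A+h^{-2}I)^{-1})$. Put $L=13h$ and $w=w(t_*)$, where $t_*$ is independent and uniform on $[0,L]$.

\emph{Confinement.} Let $\pi$ be the measure of Lemma~\ref{lem:inv} with $\lambda$ standard Gaussian. By the formula for the relative entropy of Gaussian measures, the initial law has relative entropy at most
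\[
8dp+\frac p2\sum_{j=1}^d\ln\Big(1+\frac{\tau_j^2}{h^2}\Big)\le8dp+p\sum_{j=1}^d\frac{\tau_j}h\le9dp
\]
with respect to $\pi$. The last step uses that the $\tau_j$ are nonincreasing. Since $\pi$ is stationary, the data processing inequality gives the same bound at time $L$. Under $\pi$, the variable $\|AQ\|_F^2$ is chi-squared with $dp$ degrees of freedom, so $\E_\pi\exp(\|AQ\|_F^2/4)=2^{dp/2}$. The entropy inequality $\E_\nu\phi\le\operatorname{KL}(\nu\|\pi)+\ln\E_\pi e^\phi$ now yields
\begin{equation}\label{eq:conf}
\E\|AQ_L\|_F^2\le(36+2\ln2)\,dp\le38dp .
\end{equation}

\emph{Displacement.} By \eqref{eq:int}, $\E Q_0=0$, \eqref{eq:M} and \eqref{eq:conf},
\[
\E\langle M,T_wV_0\rangle=\frac1L\E\big\langle(A^\dagger)^\top M,AQ_L\big\rangle
\le\frac{2h\sqrt p\,\sqrt{38dp}}{13h}\le p\sqrt d .
\]
Although $w$ depends on $G$, we have $\E|\langle M,T_wG\rangle|\le\sqrt p\,\E\|G\|_F\le p\sqrt d$. Hence $4\sqrt d\,\E\langle M,T_wM\rangle\le2p\sqrt d$. The symmetric part of $I-T_w$ is positive semidefinite, and $P\succeq MM^\top$. Therefore
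\[
\E\tr\big(P(I-T_w)\big)\ge p-\E\langle M,T_wM\rangle\ge p/2\ge s/4 .
\]

\emph{Length.} Between jumps, $\langle Q_t,V_t\rangle$ grows at rate $\|V_0\|_F^2$. At a jump with index $i$ it changes by $-2g_i/\|a_i\|^2$. Compensating the jumps gives
\[
2\,\E\int_0^L\sum_i\frac{(g_i^+)^2}{\|a_i\|^2}\,dt
=L\,\E\|V_0\|_F^2+\E\langle Q_0,V_0\rangle-\E\langle Q_L,V_L\rangle .
\]
All terms are integrable, being bounded by polynomials in $\|Q_0\|_F$ and $\|V_0\|_F$. We have
\[
\E\|V_0\|_F^2=17dp,\qquad\E\langle Q_0,V_0\rangle=0,\qquad\E\|Q_0\|_F^2\le h^2dp,
\]
and $|\langle Q_L,V_L\rangle|\le(\|Q_0\|_F+L\|V_0\|_F)\|V_0\|_F$. So the right-hand side is at most $51Ldp$. By the Cauchy--Schwarz inequality,
\[
\E|w|\le\E\int_0^L\sum_ig_i^+\,dt\le\big(L\|A\|_F^2\big)^{1/2}\big(\tfrac{51}2Ldp\big)^{1/2}\le66\sqrt{ds}\,h\|A\|_F .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a matrix $\rho\succeq0$ of trace one, put $D_\rho(w)=\|(I-T_w)\rho^{1/2}\|_F$. Then $D_\rho(w)^2=2\tr(\rho(I-T_w))$ is linear in $\rho$, and $D_\rho\le2$. There are finitely many words of length at most $r$, so the minimax theorem gives
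\begin{equation}\label{eq:minimax}
\gamma_r=\max_\mu\min_\rho\tfrac14\E_\mu D_\rho(w)^2=\min_\rho\max_{|w|\le r}\tfrac14D_\rho(w)^2 .
\end{equation}

Fix $\rho$, with eigenvalues $\rho_1\ge\dots\ge\rho_d$ and a corresponding orthonormal eigenbasis. Set $\rho_j=0$ for $j>d$. Let $\mathcal S$ be the set of powers of two in $[d]$, including $1$, and let $P_s$ project onto the first $s$ eigenvectors. Comparing eigenvalues, and using $s\rho_s\ge\sum_{s\le j<2s}\rho_j$, we get
\begin{equation}\label{eq:dyadic}
\rho\succeq\sum_{s\in\mathcal S}(\rho_s-\rho_{2s})P_s,\qquad
\sum_{s\in\mathcal S}s(\rho_s-\rho_{2s})\ge\frac12\sum_{s\in\mathcal S}s\rho_s\ge\frac12 .
\end{equation}

Apply Lemma~\ref{lem:sub} to $P_s$, and reverse the resulting word with probability $\frac12$. This preserves both bounds of the lemma. Call the law $\mu_s$. The matrix $B_s=I-\E_{\mu_s}T_w$ is symmetric, with $0\preceq B_s\preceq2I$ and $\tr(P_sB_s)\ge s/4$.

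Let $w$ be the concatenation of a Poisson number, with mean $|\mathcal S|$, of independent words drawn from the uniform mixture of the $\mu_s$. With $B=\sum_sB_s$, for every $s\in\mathcal S$,
\[
\E T_w=e^{-B}\preceq(I+B)^{-1}\preceq(I+B_s)^{-1}\preceq I-\tfrac13B_s .
\]
Thus $\E\tr(P_s(I-T_w))\ge s/12$ for all $s\in\mathcal S$ at once. By \eqref{eq:dyadic}, $\E D_\rho(w)^2\ge\frac1{12}$, and hence $\E D_\rho(w)\ge\frac1{24}$. The mean length is
\[
\E|w|=\sum_{s\in\mathcal S}\E_{\mu_s}|w|
\le66\sqrt d\,\|A\|_F\sum_{j=1}^d\tau_j\sum_{s\in\mathcal S,\ s\ge j}s^{-1/2}
\le\frac{66\,\N}{1-2^{-1/2}}\le226\,\N .
\]
Cut $w$ into at most $1+|w|/r$ pieces of length at most $r$. By \eqref{eq:sub},
\[
\frac1{24}\le\Big(1+\frac{226\,\N}r\Big)\max_{|w'|\le r}D_\rho(w').
\]
Since $\rho$ was arbitrary, \eqref{eq:minimax} gives $\gamma_r\ge48^{-2}(1+226\,\N/r)^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
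Suppose that $1\le k\le n$, and that every submatrix $A_S$ of $k$ rows has $\sigma_k(A_S)\ge\eta>0$. Let $e$ be a unit vector with $\|Ae\|=\smin$. Its projection onto the row space of $A_S$ has norm at most $\|A_Se\|/\eta\le\smin/\eta$. A word with letters in $S$ fixes the orthogonal complement of that row space, so it moves $e$ by at most $2\smin/\eta$. By \eqref{eq:sub}, every word satisfies
\[
\|e-T_we\|\le\frac{2(|w|+k)}K,\qquad K:=\frac{k\eta}{\smin}.
\]
Hence $\gamma_r\le4r^2/K^2$ for $r\ge n$, and $\gamma_r\le1$ holds trivially.

Start \eqref{eq:rdr} with error $e$. After $\ell$ reflections in total, however chosen, the error is a convex combination of vectors $T_we$ with $|w|\le\ell$. Its norm is thus at least $1-2(\ell+k)/K$, and halving it requires $\ell\ge K/4-n$. It remains to show that $K$ can be taken to be at least a constant multiple of $\N$.

(i) The singular values are $1,\dots,1,\varepsilon$. So $\N\le n(\varepsilon^{-1}+2\sqrt n)\le3n/\varepsilon$. Since $AA^\top=I-(1-\varepsilon^2)\mathbf 1\mathbf 1^\top/n$, we may take $k=n/2$ and $\eta=2^{-1/2}$. Then $K\ge\N/9$.

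(ii) We use three known facts about Gaussian matrices.
\begin{itemize}
\item $\mathbb P(\sigma_{n+1-j}(A)\le tj/\sqrt n)\le(C_0t)^{j^2}$ for $t>0$ and $1\le j\le n/2$, with $C_0$ absolute \cite{Sz}.
\item $\sqrt n\,\sigma_n(A)$ converges in distribution as $n\to\infty$ \cite{Ed}.
\item $\mathbb P(\sigma_k(A_S)\le\sqrt n-\sqrt k-t)\le e^{-t^2/2}$ for $t>0$ and each fixed set $S$ of $k$ rows \cite[Theorem II.13]{DS}.
\end{itemize}
Take $k=\lfloor\beta n\rfloor$ for a small absolute constant $\beta>0$. The third fact with $t=\sqrt n/4$ and a union bound over $S$ allow $\eta=\sqrt n/2$ with probability tending to one. Also, $n/2\le\|A\|_F\le2n$ with probability tending to one.

By the first two facts, a union bound over $j$ and the monotonicity of $\tau_j$, there is $C_1=C_1(\delta)$ such that, with probability at least $1-\delta/2$, we have $\smin\le C_1/\sqrt n$ and $\tau_j\le C_1\sqrt n/j$ for all $j$. On the intersection of these events, $\kappa$ has order $n^{3/2}$, and both $\N$ and $K$ have order $n^2$, with constants depending only on $\delta$.
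\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:girth}]
By \cite{ES}, there is an absolute $c_0>0$ such that, for infinitely many $N$, some $4$-regular graph with $N$ vertices and $m=2N$ edges has no cycle of length at most $g:=\lceil c_0\ln m\rceil$. Orient its edges. Let $H\in\R^{m\times N}$ be the signed incidence matrix, with rows $f_i^\top$, and put
\[
A=[\,H\ \ \varepsilon I_m\,],\qquad0<\varepsilon\le1 .
\]
Since $AA^\top=HH^\top+\varepsilon^2I$ and $m>N$, the rank is $m$ and $\smin=\varepsilon$. Thus $\kappa=\sqrt{m(2+\varepsilon^2)}/\varepsilon$ takes all large values, and $\varepsilon\le2\sqrt m/\kappa$.

Let $Y=\binom0{I_m}$ and $D(w)=\|(I-T_w)Y\|_*$. The space $Z=\{0\}\times\ker H^\top$ lies in $\X$ and in $\operatorname{Range}(Y)$, and $\dim Z\ge m/2$. Let $P_Z$ be its orthogonal projector. Averaging over an orthonormal basis of $Z$ gives
\begin{equation}\label{eq:nuc}
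\gamma(\mu)\le\frac{\E\tr((I-T_w)P_Z)}{2\dim Z}\le\frac{\E D(w)}m .
\end{equation}

The matrix $S_i=I-f_if_i^\top$ exchanges the two endpoints of edge $i$. Let $\mathbf e_i$ be the $i$-th coordinate vector of $\R^m$. As $\varepsilon\to0$,
\[
T_i=\begin{pmatrix}S_i&0\\0&I\end{pmatrix}+O(\varepsilon),\qquad
(I-T_i)Y=\varepsilon\begin{pmatrix}f_i\mathbf e_i^\top\\0\end{pmatrix}+O(\varepsilon^2).
\]
For a fixed word $w=(i_1,\dots,i_\ell)$, the identity $I-T_w=\sum_tT_{i_\ell}\cdots T_{i_{t+1}}(I-T_{i_t})$ therefore yields
\[
D(w)=\varepsilon\|C_w\|_*+O(\varepsilon^2),\qquad
C_w=\sum_{t=1}^\ell S_{i_\ell}\cdots S_{i_{t+1}}f_{i_t}\mathbf e_{i_t}^\top .
\]

Place a token on each vertex, and let letter $i$ exchange the two tokens on edge $i$. Row $v$ of $C_w$ is the vector of signed edge crossings of the token that ends at $v$. If this token makes $\ell_v$ steps, then $\sum_v\ell_v=2\ell$. A walk of at most $g$ steps traces a tree. Its signed crossings therefore lie in $\{0,\pm1\}$ and form a vector of norm at most $\sqrt g$. Hence row $v$ has norm at most $\sqrt g\,(1+\ell_v/g)$. The nuclear norm is at most the sum of the row norms, so $\|C_w\|_*\le3N\sqrt g$ whenever $\ell\le Ng$.

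There are finitely many words of length at most $Ng$. For all sufficiently small $\varepsilon$, each of them satisfies $D(w)\le4\varepsilon N\sqrt g$. By \eqref{eq:sub}, a word of any length then satisfies $D(w)\le4\varepsilon(Ng+|w|)/\sqrt g$. Inserting this into \eqref{eq:nuc}, we obtain
\[
\gamma(\mu)\le\frac{8\,(mg+\E|w|)}{\sqrt{mg}\;\kappa},
\]
which proves the theorem.
\end{proof}

\end{document}
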